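\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tr{\mathrm{tr}\,}
\def\Var{\mathrm{Var}}
\def\Bias{\mathrm{Bias}}
\def\Risk{\mathrm{Risk}}
\def\hSigma{\hat\Sigma}
\def\bsgf{\hat\beta^{\mathrm{sgf}}}
\def\bgf{\hat\beta^{\mathrm{gf}}}
\def\bridge{\hat\beta^{\mathrm{ridge}}}

\title{A Maximum Principle for the Risk of\\ Stochastic Gradient Flow for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Ali, Dobriban, and Tibshirani on the excess risk of stochastic gradient flow over ridge regression. The original proof derives a stochastic differential equation for the training loss, and analyzes it separately in the under- and overparametrized regimes. We instead track the largest mean squared residual, and bound it by looking at a single point in time. The argument is the same for every data matrix and step size, gives sharper constants, and also yields the companion bound on the coefficients. Two examples show that the published statement needs correcting: its step size condition admits divergent flows, and one of its constants omits the least squares loss. We prove the corrected statement, and recover the excess risk inequality exactly as published, for every data matrix, once the step size is below an explicit threshold.
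\end{abstract}

\section{Introduction}

Stopping a gradient method early regularizes its output, and for least squares the effect can be quantified. \citet{akt} showed that gradient flow at time $t$ has at most $1.6862$ times the risk of ridge regression with penalty $1/t$. \citet{adt}, henceforth ADT, extended the comparison to \emph{stochastic gradient flow}, a diffusion that models mini-batch stochastic gradient descent (SGD). Their main theorem charges one extra, explicit term for mini-batching.

The difficulty is a feedback loop: the residuals set the size of the gradient noise, and the noise enlarges the residuals. ADT control this loop through the training loss, which is proportional to the trace of the second moment matrix of the residuals. In this paper, we use the largest diagonal entry of that matrix instead. A bound on the diagonal gives an upper bound on the whole matrix that commutes with $XX^T$. Its eigenvalues can then be read off, and they bound the diagonal again.

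\paragraph{Summary of Contributions.}
\begin{itemize}
\item We prove the risk bounds of ADT (their Theorems 2 and 3) from a maximum principle, Lemma \ref{lem:max}. It replaces their equation for the loss, their two differential inequalities, and their trace inequality. The coefficient bound (their Theorem 4) follows in a few lines. We assume no result from either paper above.

\item The shorter proof gives more. It needs no restriction on the step size, and when $X$ has rank $k<n$ it improves the limiting mini-batch term of the corrected statement by a factor of $n-k$.

\item We show that the main theorem of ADT is false if read literally, so that some amendment is unavoidable. Corollary \ref{cor:adt} states the amendment, and gives conditions under which the printed constants need no change.
\end{itemize}

\paragraph{Outline.} Section \ref{sec:prelims} defines the flows and records their second moments. Sections \ref{sec:risk} and \ref{sec:coeffs} prove the risk and coefficient bounds. Section \ref{sec:exps} works out two examples, and Section \ref{sec:disc} closes with a question.

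\paragraph{Related Work.}
\textit{Stochastic Gradient Descent.} Splitting multi-pass SGD into gradient descent plus a centered fluctuation is standard \citep{lin,pillaud,zou}. We borrow the idea of closing the feedback loop in the positive semidefinite order from \citet{jain}, who bound the stationary covariance of single-pass SGD by a multiple of the identity. Our use of it concerns the residuals, along the whole path. For discrete-time SGD, \citet{jin} bound the variance by past mean squared residuals, and \citet{jahn} derive Volterra inequalities for residual second moments in order to analyze a stopping rule.

\textit{Implicit Regularization.} Lemma \ref{lem:ridge}, including its constant, is due to \citet{akt}, and its use for coefficients is due to ADT. We reprove it for completeness. We know of no earlier proof of ADT's bound other than their own.

\textit{Stochastic Differential Equations.} The diffusion is a stochastic modified equation in the sense of \citet{li}. Lemma \ref{lem:moments} rests on the same variation of constants and It\^o isometry as ADT's Lemmas 2 and 4. \citet{paquette} obtain Volterra equations for the loss and risk of a homogenized version of the diffusion. \citet{schertzer} prove convergence rates for the diffusion itself, and record the factorization of its covariance that we use to establish existence.

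\section{Preliminaries}
\label{sec:prelims}

\subsection{Least Squares and Stochastic Gradient Flow}

Let $X \in \R^{n\times p}$ be a nonzero matrix of rank $k$ with rows $x_j^T$, and let $y\in\R^n$. Put
\[
\hSigma = X^TX/n, \qquad G = XX^T/n .
\]
These matrices have the same nonzero eigenvalues, and $X\hSigma = GX$. Consider SGD on the loss $\|y-X\beta\|_2^2/(2n)$, with step size $\epsilon>0$ and mini-batches of size $m$ drawn with replacement. Stochastic gradient flow $\bsgf(t)$ is the solution of
\begin{equation}
d\beta(t) = \frac1n X^T\big(y-X\beta(t)\big)\,dt + Q_\epsilon(\beta(t))^{1/2}\,dW(t), \qquad \beta(0)=0 . \label{eq:sgf}
\end{equation}
Here $W$ is a Brownian motion in $\R^p$, and $Q_\epsilon$ is $\epsilon$ times the covariance of the mini-batch gradient. In terms of $r = y-X\beta$,
\begin{equation}
Q_\epsilon(\beta) = \frac{\epsilon}{m}\bigg(\frac1n\sum_{j=1}^n r_j^2\, x_jx_j^T - \frac1{n^2}X^Trr^TX\bigg). \label{eq:Q}
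\end{equation}
We compare $\bsgf(t)$ with gradient flow, which solves \eqref{eq:sgf} without the noise, and with ridge regression:
\[
\bgf(t) = \hSigma^+\big(I-e^{-t\hSigma}\big)X^Ty/n, \qquad \bridge(\lambda) = (\hSigma+\lambda I)^{-1}X^Ty/n .
\]

\subsection{Basic Properties of Stochastic Gradient Flow}

From now on $y$ is square integrable and independent of $W$, and $\E$ averages over both. Define
\begin{align*}
\Delta(t) &= \bsgf(t)-\bgf(t), & C(t) &= \E\,\Delta(t)\Delta(t)^T,\\
r(t) &= y-X\bsgf(t), & \rho(t) &= \max_{1\le j\le n}\E\, r_j(t)^2 .
\end{align*}
The first lemma is the It\^o isometry, combined with the bound $\E\, Q_\epsilon(\bsgf(t))\preceq(\epsilon/m)\rho(t)\hSigma$ that comes from dropping the last term of \eqref{eq:Q}. Section \ref{supp:moments} has the details.

\begin{lemma}\label{lem:moments}
Fix $X$ and $\epsilon>0$. Equation \eqref{eq:sgf} has a unique solution, $\rho$ is finite and continuous, and $\E[\Delta(t)\mid y]=0$. Moreover, for all $t\ge0$,
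\begin{align}
C(t) &\preceq \frac{\epsilon}{m}\int_0^t \rho(\tau)\,\hSigma e^{-2(t-\tau)\hSigma}\,d\tau, \label{eq:C}\\
\E\, r(t)r(t)^T &= e^{-tG}\,\E[yy^T]\,e^{-tG} + XC(t)X^T. \label{eq:r}
\end{align}
\end{lemma}

\section{Statistical Risk Bounds}
\label{sec:risk}

\subsection{Measures of Risk and Notation}

As in ADT, $X$ and $\beta_0$ are fixed and $y=X\beta_0+\eta$, where $\eta$ has mean zero and covariance $\sigma^2I$. The risk of an estimator is
\[
\Risk(\hat\beta) = \E\|\hat\beta-\beta_0\|_2^2 = \Bias^2(\hat\beta)+\Var(\hat\beta),
\]
with $\Bias^2(\hat\beta)=\|\E\hat\beta-\beta_0\|_2^2$ and $\Var(\hat\beta)=\E\|\hat\beta-\E\hat\beta\|_2^2$. The eigenvalues of $\hSigma$ are $s_1,\dots,s_p$. The largest is $L$, and the smallest nonzero one is $\mu$. We set
\[
\gamma=\frac{n\epsilon}{m},\qquad
u_*=\min_{i:\,s_i>0}\big(2s_i-\gamma s_i^2\big),\qquad
a=\|X\beta_0\|_2^2+\sigma^2,\qquad
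b=\sigma^2\,1\{k<n\}.
\]

\subsection{Risk Bounds}

The next lemma is the heart of the proof. It says that the mean squared residuals stay below an exponential curve until that curve meets the level $b$.

\begin{lemma}\label{lem:max}
Fix $X$ and $\epsilon>0$. Let $u\le u_*$ and $T\ge0$. Then $\rho(T)\le\max\{ae^{-uT},\,b\}$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the column space of $X$. Since $X\beta_0$ lies in that space, $\E yy^T\preceq aP+b(I-P)$. Substituting this and \eqref{eq:C} into \eqref{eq:r} gives, for every $t\ge0$,
\begin{equation}
\E\, r(t)r(t)^T \preceq b(I-P)+ae^{-2tG}P+\gamma\int_0^t\rho(\tau)\,G^2e^{-2(t-\tau)G}\,d\tau. \label{eq:loop}
\end{equation}
The right side is a function of $G$, and its largest eigenvalue bounds every diagonal entry of the left side. So either $\rho(t)\le b$, or some eigenvalue $s>0$ of $G$ satisfies
\begin{equation}
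\rho(t)\le ae^{-2st}+\gamma s^2\int_0^t\rho(\tau)e^{-2s(t-\tau)}\,d\tau. \label{eq:scalar}
\end{equation}

Now take $t$ to be a maximizer of $z(\tau)=e^{u\tau}\rho(\tau)$ over $[0,T]$. In the first case, $z(t)\le be^{ut}\le\max\{a,be^{uT}\}$, because $b\le a$. In the second, multiply \eqref{eq:scalar} by $e^{ut}$ and use $2s-u\ge\gamma s^2$. With $\theta=e^{-\gamma s^2t}>0$, this gives
\[
z(t)\le\theta a+z(t)\int_0^t\gamma s^2e^{-\gamma s^2(t-\tau)}\,d\tau=\theta a+(1-\theta)z(t),
\]
so $z(t)\le a$. Either way, $z(T)\le z(t)\le\max\{a,be^{uT}\}$.
\end{proof}

Passing from gradient flow to ridge takes only calculus in one variable, which we give in Section \ref{supp:ridge}. Let $h(x)=(1+x)(1-e^{-x})/x$ for $x>0$, and $h(0)=1$.

\begin{lemma}[\citealp{akt}]\label{lem:ridge}
Fix $X$. Let $t>0$. Then $\bgf(t)=h(t\hSigma)\,\bridge(1/t)$, where $h$ is unimodal and $1\le h\le1.2985$. Moreover,
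\[
\Bias^2(\bgf(t))\le\Bias^2(\bridge(1/t)),\qquad \Var(\bgf(t))\le1.6862\cdot\Var(\bridge(1/t)).
\]
\end{lemma}

ADT state their bounds through effective variances. Given a number $u$ and two functions $v,w$ of $y$, these are
\begin{align}
\nu_i(t) &= \frac{e^ws_i}{s_i-u/2}\big(e^{-ut}-e^{-2ts_i}\big)+v\big(1-e^{-2ts_i}\big) \notag\\
&= \int_0^t\big(e^{w-u\tau}+v\big)\,2s_ie^{-2s_i(t-\tau)}\,d\tau, \label{eq:nu}
\end{align}
with $\nu_i(t)=0$ when $s_i=0$. We call the triple $(u,v,w)$ \emph{admissible} if
\[
u\le u_*,\qquad 2n\,\E v\ge b,\qquad 2n\,\E e^w\ge a.
\]
Since $u_*<2\mu$, the denominator in \eqref{eq:nu} is then positive whenever $s_i>0$. We can now prove the main result.

\begin{theorem}\label{thm:risk}
Fix $X$ and $\epsilon>0$. Let $(u,v,w)$ be admissible, and let $t>0$.
\begin{itemize}
\item Compared with gradient flow,
\begin{equation}
\Risk(\bsgf(t))\le\Bias^2(\bgf(t))+\Var(\bgf(t))+\epsilon\cdot\frac nm\sum_{i=1}^p\E\nu_i(t). \label{eq:gfbound}
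\end{equation}
\item Compared with ridge regression,
\begin{equation}
\Risk(\bsgf(t))-\Risk(\bridge(1/t))\le0.6862\cdot\Var(\bridge(1/t))+\epsilon\cdot\frac nm\sum_{i=1}^p\E\nu_i(t). \label{eq:excess}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:max}, $\rho(\tau)\le ae^{-u\tau}+b\le2n\,\E[e^{w-u\tau}+v]$. Taking the trace in \eqref{eq:C} and comparing with \eqref{eq:nu}, we get
\begin{equation}
\tr C(t)\le\gamma\sum_{i=1}^p\E\nu_i(t). \label{eq:trace}
\end{equation}
As $\E[\Delta(t)\mid y]=0$, we have $\Risk(\bsgf(t))=\Risk(\bgf(t))+\tr C(t)$, which proves \eqref{eq:gfbound}. Applying Lemma \ref{lem:ridge} and subtracting the ridge risk proves \eqref{eq:excess}.
\end{proof}

It remains to insert ADT's choice of constants. Put $q=\|(I-P)y\|_2^2$ and $D=\max_i(\hSigma^2)_{ii}$. Their Lemma 5 takes
\[
\begin{array}{llll}
u_0=\mu/n-2m\gamma^2D, & v_0=2m\gamma^2Dq/u_0, & e^{w_0}=(\|y\|_2^2-q)/(2n), & \text{if } n>p,\\[3pt]
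u_0=\mu/n-m\gamma^2D, & v_0=0, & e^{w_0}=\|y\|_2^2/(2n), & \text{if } p\ge n.
\end{array}
\]
Their Theorems 2 and 3 assert \eqref{eq:gfbound} and \eqref{eq:excess} for $(u_0,v_0,w_0)$ whenever $u_0>0$. Two slips affect this assertion. First, their calculation for the loss scales the noise by $\epsilon/\sqrt m$, whereas \eqref{eq:sgf} has $\sqrt{\epsilon/m}$, and the condition $u_0>0$ does not ensure stability. Second, the limiting loss found at the end of that calculation includes the least squares loss $q/(2n)$, which is missing from $v_0$. Section \ref{sec:exps} gives a counterexample to \eqref{eq:excess} for each slip. Part (a) below corrects both, and part (b) shows that the second correction can often be skipped.

\begin{corollary}\label{cor:adt}
Fix $X$. Let $t>0$, and suppose $u_0>0$.
\begin{itemize}
\item[(a)] If $\gamma L\le2-1/n$, then $(u_0,\,v_0+q/(2n),\,w_0)$ is admissible, so \eqref{eq:gfbound} and \eqref{eq:excess} hold for it. When $k=n$ we have $q=0$, and these are the printed constants.
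\item[(b)] The excess risk bound \eqref{eq:excess} holds with the printed constants $(u_0,v_0,w_0)$ for every $X$ of rank at least $4$ if $\gamma L\le1$, and for every $X$ if $\gamma L\le10^{-4}$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), the three conditions are checked by
\[
u_0\le\mu/n\le\mu(2-\gamma L)\le u_*,\qquad \E q=(n-k)\sigma^2\ge b,\qquad 2n\,\E e^{w_0}\ge\|X\beta_0\|_2^2+k\sigma^2\ge a,
\]
together with $v_0\ge0$. For (b), the slack in the constant $0.6862$ pays for the missing term; see Section \ref{supp:printed}.
\end{proof}

\begin{remark}
The condition $\gamma L\le1$ is often automatic. Since $D\ge\tr(\hSigma^2)/p\ge L^2/p$, ADT's hypothesis $u_0>0$ implies $(\gamma L)^2<\mu p/(mn)$. Their main theorem therefore holds with no change at all when $\mu p\le mn$ and $k\ge\min\{4,n\}$.
\end{remark}

\begin{remark}\label{rem:sharp}
The best admissible triple is $u=u_*$, $v=b/(2n)$, $e^w=a/(2n)$. For $\gamma L<2$ and $k<n$, the mini-batch term then tends to $\epsilon k\sigma^2/(2m)$ as $t\to\infty$. With $v=q/(2n)$, the limit is $n-k$ times larger.
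\end{remark}

\begin{remark}\label{rem:repair}
One could also amend ADT's statement by redoing their calculation for the loss with the correct noise. With $D'=\max_j(G^2)_{jj}$, this leads to $u=2\mu-\gamma D'$, $v=\mu q/(nu)$, and $e^w=(\|y\|_2^2-q)/(2n)$, under the sole condition $u>0$. That version also follows from \eqref{eq:loop}; see Section \ref{supp:repair}.
\end{remark}

\section{Coefficient Bounds}
\label{sec:coeffs}

The estimate \eqref{eq:trace} also controls the distance between the two estimators. Let
\[
g(t)=\max\{h(x):\mu t\le x\le Lt\}.
\]
Because $h$ is unimodal, this is the function that ADT write out in three cases, with the maximizer and maximum of $h$ rounded up to $1.7933$ and $1.2985$.

\begin{theorem}\label{thm:coeffs}
Fix $X$ and $\epsilon>0$. Let $(u,v,w)$ be admissible, and let $t>0$. Then
\[
\E\|\bsgf(t)-\bridge(1/t)\|_2^2\le(g(t)-1)^2\cdot\E\|\bridge(1/t)\|_2^2+\epsilon\cdot\frac nm\sum_{i=1}^p\E\nu_i(t).
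\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ridge}, the difference on the left equals $(h(t\hSigma)-I)\bridge(1/t)+\Delta(t)$. The cross term has mean zero, since $\E[\Delta(t)\mid y]=0$. The eigenvalues of $h(t\hSigma)-I$ lie in $[0,g(t)-1]$, and \eqref{eq:trace} bounds $\E\|\Delta(t)\|_2^2$.
\end{proof}

\section{Numerical Examples}
\label{sec:exps}

The following two examples can be solved exactly. They show that the printed statement needs amending, and that our constants are nearly sharp. Both have $m=1$ and $\sigma=1$.

\paragraph{The step size.} Let $X=\sqrt{ns}\,I_n$, so that $\hSigma=sI$, and put $\delta(t)=\bsgf(t)-X^{-1}y$. By \eqref{eq:Q}, $\tr Q_\epsilon=(1-1/n)\gamma s^2\|\delta\|_2^2$. It\^o's formula then gives
\[
\E\|\delta(t)\|_2^2=\exp\big(-[2s-(1-1/n)\gamma s^2]\,t\big)\cdot\E\|\delta(0)\|_2^2 .
\]
The exact rate differs from $u_*=2s-\gamma s^2$ only by the factor $1-1/n$ in the second term.

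Now take $n=2$, $s=50$, and $\epsilon=0.045$. Then $u_0=25-20.25>0$, so the printed right side of \eqref{eq:excess} is bounded in $t$. But $\E\|\delta(t)\|_2^2$ grows like $e^{12.5t}$, so the left side tends to infinity.

\paragraph{The limiting variance.} Let $p=1$ and $n\ge2$, with every entry of $X$ equal to $\sqrt s$. Here $Q_\epsilon=\epsilon sq/n$ does not depend on $\beta$, and so
\[
C(t)=\frac\epsilon2\Big(1-\frac1n\Big)\big(1-e^{-2st}\big).
\]
This attains the limit in Remark \ref{rem:sharp} up to the factor $1-1/n$. The printed mini-batch term instead tends to $\gamma\,\E v_0=O(\epsilon^3)$. With the printed constants, \eqref{eq:gfbound} and Theorem \ref{thm:coeffs} therefore fail at large $t$ for all small $\epsilon$.

For \eqref{eq:excess}, take $n=10$, $s=10^6$, and $\epsilon=0.18/s$. Then $\gamma L=1.8\le2-1/n$ and $u_0=10^5-6.48>0$. As $t\to\infty$, gradient flow and ridge both tend to the least squares estimate, whose variance is $1/(ns)$. After multiplication by $ns$, the left side of \eqref{eq:excess} tends to $0.81$. The printed right side tends to $0.6862+18\cdot6.48\cdot9/u_0<0.70$.

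\section{Discussion}
\label{sec:disc}

Once the gradient noise is measured by the largest mean squared residual, the comparison between stochastic gradient flow and gradient flow needs only the It\^o isometry and one scalar inequality, evaluated at a maximum. Interpolation enters only through whether $G$ has a null space. The rate $u_*$ is positive exactly when $\gamma L<2$, and the first example shows that no larger universal constant can replace $2$. For a particular $X$, however, larger steps may be stable, as the conditions of \citet{schertzer} in terms of $\max_j\|x_j\|_2^2$ show. It would be interesting to find an equally short argument for that range.

\appendix
\renewcommand\thesection{S.\arabic{section}}
\renewcommand\theequation{S.\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}
\section*{Supplementary Material}

\section{Proof of Lemma \ref{lem:moments}}
\label{supp:moments}

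Existence and uniqueness rest on two published facts.
\begin{itemize}
\item For real matrices $A,B$ of the same size, $\|(A^TA)^{1/2}-(B^TB)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F$ \citep{araki}.
\item An autonomous stochastic differential equation with globally Lipschitz coefficients, and a square integrable initial value independent of $W$, has a unique strong solution. Its second moment is integrable over bounded time intervals \citep[Theorem 5.2.1]{oksendal}.
\end{itemize}
We have $Q_\epsilon=B^TB$, where the $j$th row of $B$ is $\sqrt{\epsilon/(mn)}\,(r_jx_j-X^Tr/n)^T$. Since $B$ is linear in $(y,\beta)$, the first fact makes $Q_\epsilon^{1/2}$ Lipschitz in $(y,\beta)$. The second then applies to this pair, with $dy=0$.

Subtracting the equations for the two flows gives $d\Delta=-\hSigma\Delta\,dt+Q_\epsilon^{1/2}\,dW$, and hence
\[
\Delta(t)=e^{-t\hSigma}\int_0^te^{\tau\hSigma}\,Q_\epsilon(\bsgf(\tau))^{1/2}\,dW(\tau).
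\]
The integral is a square integrable martingale and $y$ is known at time zero, so $\E[\Delta(t)\mid y]=0$. By the It\^o isometry,
\[
C(t)=\int_0^te^{-(t-\tau)\hSigma}\;\E\big[Q_\epsilon(\bsgf(\tau))\big]\;e^{-(t-\tau)\hSigma}\,d\tau,
\]
which is finite and continuous in $t$. The residual of gradient flow solves $\dot r=-Gr$, so $r(t)=e^{-tG}y-X\Delta(t)$. The cross terms in $r(t)r(t)^T$ have mean zero, which gives \eqref{eq:r} and the continuity of $\rho$. Finally, \eqref{eq:C} follows from the last display and
\[
\E\big[Q_\epsilon(\bsgf(\tau))\big]\preceq\frac{\epsilon}{mn}\sum_{j=1}^n\E[r_j(\tau)^2]\,x_jx_j^T\preceq\frac\epsilon m\,\rho(\tau)\,\hSigma. \tag*{\qedsymbol}
\]

\section{Proof of Lemma \ref{lem:ridge}}
\label{supp:ridge}

The vector $X^Ty$ lies in the range of $\hSigma$. On an eigenspace with eigenvalue $s>0$, gradient flow multiplies $X^Ty/n$ by $(1-e^{-ts})/s$, and ridge multiplies it by $t/(1+ts)$. The ratio is $h(ts)$, as claimed. The two bias vectors are $-e^{-t\hSigma}\beta_0$ and $-(I+t\hSigma)^{-1}\beta_0$. Thus $e^{-x}\le1/(1+x)$ gives both the bias inequality and $h\ge1$.

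Next, $h'(x)=e^{-x}\big[1-(e^x-1-x)/x^2\big]$. By its power series, the fraction increases from $1/2$ to $\infty$. So $h$ is unimodal, and its maximizer $x_*$ solves $e^x=1+x+x^2$. Since $e^{1.793}<6.0076<1+1.793+1.793^2$, we have $x_*>1.793$. As $x/(1+x+x^2)$ decreases for $x\ge1$,
\[
h(x_*)=1+\frac{x_*}{1+x_*+x_*^2}\le1+\frac{1.793}{6.0076}<1.2985 .
\]
The variance inequality follows, because $1.2985^2<1.6862$. \qed

\section{Proof of Corollary \ref{cor:adt}(b)}
\label{supp:printed}

By part (a), we may assume $k<n$. From the proof of that part, $0<u_0\le\mu/n\le u_*$, and $A=2n\,\E e^{w_0}$ satisfies $A\ge\max\{a,k\sigma^2\}$. For $\tau\le t$, Lemma \ref{lem:max} gives
\[
\rho(\tau)\le\max\{Ae^{-u_0\tau},\sigma^2\}\le Ae^{-u_0\tau}+\sigma^2\big(1-ke^{-\mu t/n}\big)_+ .
\]
Insert this in \eqref{eq:C}, and use $v_0\ge0$ and $\mu\le s_i\le L$ for $s_i>0$. With $\nu_i$ built from the printed constants, we get
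\[
\tr C(t)\le\gamma\sum_{i=1}^p\E\nu_i(t)+\sum_{i:\,s_i>0}\frac{\sigma^2}{ns_i}\,d(ts_i),
\qquad d(x)=\frac{\gamma L}2\big(1-ke^{-x/n}\big)_+\big(1-e^{-2x}\big).
\]
The variances of gradient flow and ridge have the same form as the last sum, with $d(x)$ replaced by $(1-e^{-x})^2$ and $x^2/(1+x)^2$, respectively. Given the bias inequality in Lemma \ref{lem:ridge}, it suffices to prove
\begin{equation}
(1-e^{-x})^2+d(x)\le1.6862\,\frac{x^2}{(1+x)^2},\qquad x>0. \label{eq:slack}
\end{equation}

Suppose $\gamma L\le10^{-4}$. Since $k\ge1$ and $n\ge2$,
\[
\frac{d(x)}{(1-e^{-x})^2}\le\frac{\gamma L}2\cdot\frac{(1-e^{-x/2})(1-e^{-2x})}{(1-e^{-x})^2}
=\frac{\gamma L}2\cdot\frac{1+e^{-x}}{1+e^{-x/2}}\le0.00005 .
\]
Then \eqref{eq:slack} follows from $h\le1.2985$ and $1.00005\cdot1.2985^2<1.6862$.

Suppose instead $\gamma L\le1$ and $k\ge4$, so that $n\ge5$. Then $d(x)\le\psi(x)=(1/2-2e^{-x/5})_+$. For $x\le6$ we have $\psi(x)=0$, and \eqref{eq:slack} follows from $h\le1.2985$. For $x\ge6$ it is enough that $\psi(x)\le\phi(x)=1.6862\,x^2/(1+x)^2-1$. Both functions are nondecreasing, so this follows from
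\begin{align*}
\psi(10)&<0.23<\phi(6), & \psi(14)&<0.38<\phi(10),\\
\psi(17)&<0.44<\phi(14), & \sup\psi&=0.5<\phi(17). \tag*{\qedsymbol}
\end{align*}

\section{Calculations for Remark \ref{rem:repair}}
\label{supp:repair}

We have $G^2e^{-2tG}\preceq e^{-2\mu t}G^2$ for $t\ge0$. Reading off the diagonal of \eqref{eq:loop} therefore gives
\[
\rho(t)\le b+ae^{-2\mu t}+\gamma D'\int_0^t\rho(\tau)e^{-2\mu(t-\tau)}\,d\tau .
\]
Let $u=2\mu-\gamma D'>0$, and take $v,w$ as in the remark. Gr\"onwall's inequality, applied to $e^{2\mu t}\rho(t)$, yields
\[
\rho(t)\le(a+b)e^{-ut}+\frac{2\mu b}u\big(1-e^{-ut}\big)\le ae^{-ut}+\frac{2\mu b}u\le2n\,\E[e^{w-ut}+v].
\]
The proofs of Theorems \ref{thm:risk} and \ref{thm:coeffs} use admissibility only through this bound on $\rho$ and through $u<2\mu$. Both theorems therefore hold for these constants as well.

\end{document}
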